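# Model Selection in Linear Bandits with Growing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits of unknown intrinsic dimension in which polynomially many arms arrive over time, possibly in reaction to the history, and never leave. Zhu and Nowak (2022) determined the price of adapting to the dimension for a fixed action set. They noted that their guarantee extends to growing sets if a best arm is present from the start, and asked whether such conditions can be removed. We show that without this condition none of their Pareto optimal rates is achievable, and we determine how far their lower bound improves. Regret $B$ in dimension one forces regret about
$$T\cdot\min\{1,\ d^{3/2}/B,\ (d/B)^{4/5}\}$$
in dimension $d$. We also show that the minimax regret for known $d$ is about $\min\{d^{3/4}\sqrt T,\ d^{1/3}T^{2/3}\}$. Together with the trivial bound $B$, these bounds are tight in the exponent for every pair $(B,d)$. For $B=\sqrt T$, a single algorithm matches them in all dimensions, with regret $\widetilde O(\min\{d_\star^{3/2}\sqrt T,\ d_\star^{4/5}T^{3/5}\})$.

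## 1 INTRODUCTION

In the model selection problem for linear bandits (Foster et al., 2019), the reward parameter is supported on its first $d_\star$ coordinates, and the learner does not know $d_\star$. For a fixed set of polynomially many arms, Zhu and Nowak (2022) show that regret $B$ in dimension one forces regret of order $dT/B$ in dimension $d\le B$. They give algorithms that match this bound.

Their paper closes with a question about changing action sets. They observe that their algorithm tolerates adversarial contexts under two conditions:

1. the action sets are nested, $\mathcal A_t\subseteq\mathcal A_{t+1}$, with $|\mathcal A_T|\le K$;
2. a best or near-optimal arm lies in $\mathcal A_1$.

They leave open how to remove or weaken these conditions. We keep the first and drop the second. The resulting model describes a catalogue that is extended in response to past observations. It looks close to the fixed case, since every arm can be revisited and tested with fresh samples.

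Two lines of work apply to this model, and neither settles it.

1. **Balancing base algorithms.** Corralling and regret balancing (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2021) combine one learner per dimension. With adversarial contexts, Pacchiano et al. obtain $\widetilde O(d_\star^2\sqrt T)$. The corresponding lower bound of Zhu and Nowak is $d_\star\sqrt T$.

2. **Adaptive action sets with known dimension.** Jin (2026) shows that the minimax regret for polynomially many arms is $d^{3/4}\sqrt T$ up to logarithms, when $T\ge d^2$ and the adversary may replace the action set. That paper does not treat model selection, and its lower bound withdraws arms.

### 1.1 Contribution and Outline

The table gives the optimal regret up to $T^{o(1)}$ factors. All entries are capped at $T$.

| | Fixed set (known results) | Growing set (this paper) |
|---|---|---|
| $d$ known | $\sqrt{dT}$ | $\min\{d^{3/4}\sqrt T,\ d^{1/3}T^{2/3}\}$ |
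| $d$ unknown, regret $\widetilde O(\sqrt T)$ in dimension one | $d\sqrt T$ | $\min\{d^{3/2}\sqrt T,\ d^{4/5}T^{3/5}\}$ |

- Section 3 gives the lower bounds. They exclude every Pareto optimal rate of the fixed case, so the second condition above cannot be dropped.
- Section 4 gives an algorithm showing that the lower bound cannot be raised at any point. Its new component is an *audit*, which pulls randomly chosen past arms repeatedly to measure how well a small model fits.

### 1.2 Other Related Work

**Arriving arms and Pareto frontiers.** Ghalme et al. (2020) and Zheng et al. (2026) study growing sets of unstructured arms. Hadiji (2019) finds the frontier for unknown smoothness, and Marinov and Zimmert (2021) find it for nested policy classes.

**Techniques that we borrow.** From Jin (2026) we take the planting of an arm correlated with the posterior error, and the trace accounting that allows this to be repeated. We also take his experts that encode a few repairs of a linear predictor, and his use of bonuses to compete with them. Lemma 2 is a soft covering argument (Han and Verdú, 1993). Building confidence sets from online forecasts is due to Abbasi-Yadkori et al. (2012). Estimating the squared error of a small model is familiar from adaptive confidence sets (Robins and van der Vaart, 2006) and from the tests of Foster et al. (2019). Our master is a variant of regret balancing with elimination. The exponent $2/3$ arises as it does under a variation budget (Besbes et al., 2014).

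## 2 PROBLEM SETTING

Fix a constant $\kappa\ge12$, and put $K=T^\kappa$ and $L=\log T$. An instance consists of a parameter $\theta_\star\in\mathbb R^T$ with $\|\theta_\star\|\le1$ and an arrival rule.

In round $t$ the rule reveals a nonempty set $\mathcal A_t\supseteq\mathcal A_{t-1}$ of at most $K$ vectors in the unit ball. The rule may be randomized, and may depend on $\theta_\star$ and on earlier actions and rewards. The learner picks $a_t\in\mathcal A_t$ and observes $X_t=f(a_t)+\eta_t$. Here $f(a)=\langle a,\theta_\star\rangle$, and $\eta_t$ is independent $1$-sub-Gaussian noise.

Let $v_t=\max_{a\in\mathcal A_t}f(a)$. This sequence is nondecreasing and lies in $[-1,1]$. The regret is $\sum_t(v_t-f(a_t))$.

The intrinsic dimension $d_\star$ is the least $d\ge1$ such that $\theta_\star$ is supported on the first $d$ coordinates. For a given algorithm, $R(d)$ denotes the supremum of its expected regret over instances with $d_\star\le d$.

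Throughout, $T$ is sufficiently large and $\widetilde O$ hides powers of $L$. The letters $c,C$ denote positive constants, which may depend on $\kappa$.

## 3 LOWER BOUND AND PARETO OPTIMALITY

**Theorem 1.** *Let $m\ge1$ and $d\le T-2$ be integers with $m^2L^3\le d$. The following hold for every algorithm.*

*(a) If $\Delta>0$ satisfies $m^4L^3\Delta\le1$ and $R(1)\le c\,md/\Delta$, then $R(d+2)\ge T\Delta/16$.*

*(b) If $m^3dL\le T$, then $R(d+2)\ge c\sqrt{mdT}$.*

**Interpretation of Theorem 1.** With a fixed set, ruling out a hidden improvement of size $\Delta$ in dimension $d$ costs regret $d/\Delta$. Part (a) multiplies this cost by $m\approx\min\{\sqrt d,\Delta^{-1/4}\}$.

The reason is as follows. The adversary hides a good arm among decoys $m$ times in succession, each time for about $d/\Delta^2$ exploratory pulls. Each decoy then deviates from the one-dimensional model by about $\Delta\sqrt{m/d}$, and repeated pulls of one decoy would expose this.

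The adversary therefore keeps reissuing its arms with the accumulated evidence subtracted. It cannot withdraw the old copies, so it makes them unattractive by raising the means of all new arms by $\Delta$. Means are bounded, so this can be done about $1/\Delta$ times. The evidence that remains has divergence about $m^4\Delta$.

Old good arms also stay available, and a learner that identified one could test it cheaply. We keep each of them hidden in a list of about $d/m$ candidates.

We measure algorithms by the rate functions used by Hadiji (2019) and Zhu and Nowak (2022).

**Definition 1.** An algorithm *achieves* a nondecreasing function $\phi:[0,1]\to[0,1]$ if $R(T^\alpha)=O(T^{\phi(\alpha)+\epsilon})$ for all $\alpha$ and all $\epsilon>0$. An achievable $\phi$ is *Pareto optimal* if no other achievable function lies pointwise below it.

Define
$$M(\alpha)=\min\Big\{\frac12+\frac{3\alpha}4,\ \frac{2+\alpha}3\Big\},\qquad F_\beta(\alpha)=\min\Big\{1,\ 1+\frac{3\alpha}2-\beta,\ 1+\frac{4(\alpha-\beta)}5\Big\},$$
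$$\Theta_\beta(\alpha)=\max\{\beta,\ M(\alpha),\ F_\beta(\alpha)\}.$$

**Theorem 2.** *If $\phi$ is achievable and $\phi(0)=\beta$, then $\beta\ge1/2$ and $\phi\ge\Theta_\beta$.*

The Pareto optimal rates for a fixed set are $\min\{1,\max\{\beta,1+\alpha-\beta\}\}$ for $\beta\in[1/2,1)$. Since $F_\beta(\alpha)>1+\alpha-\beta$ for $0<\alpha<\beta$, none of them is achievable with growing sets.

## 4 PARETO OPTIMALITY WITH AUDITS

Choose a set $\mathcal D\subseteq[T]$ of $\ell\le2L$ dimensions, with nondecreasing regret targets $B_d\in[1,T]$ for $d\in\mathcal D$. Put $\Delta_d=B_d/T$. We require that, for all $k\le d$ in $\mathcal D$,
$$B_k\ \ge\ \frac d{\Delta_d}\,\min\Big\{\sqrt d,\ \ \frac1{\Delta_d},\ \ \max\{\sqrt k,\ \Delta_d^{-1/4}\}\Big\}.\tag{1}$$

For each such pair, Lemma 7 supplies a base learner in dimension $d$, chosen according to the term that attains the minimum. The learner for the third term may raise an *alarm*, meaning that dimension $k$ appears too small.

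**Algorithm 1 (Audited Balancing).** For each $k\in\mathcal D$ in increasing order, make $\lceil\log_2T\rceil$ successive attempts of the following form.

1. For each $d\ge k$ in $\mathcal D$, start a fresh learner for the pair $(k,d)$ with horizon $n_d=\min\{T,\lceil L^2B_k/\Delta_d\rceil\}$, and set $Y_d=0$.
2. Put $p_d=B_k/(\ell B_d)$ for $d>k$, and $p_k=1-\sum_{d>k}p_d$. In each round, after seeing $\mathcal A_t$, draw $d$ from $p$. Let learner $d$ play, and add $X_t/p_d$ to $Y_d$.
3. End the attempt when a learner raises an alarm or uses up its horizon, or when $|Y_d-Y_k|>16\ell AB_d$ for some $d$.

Here $A$ is a polylogarithmic factor fixed in Appendix B.3. If all attempts end before round $T$, play arbitrarily.

**The audit.** The third learner runs a $k$-dimensional forecaster on its own pulls. If the total squared error of the forecaster is at most $G$, a modification of Jin's method has regret $\widetilde O(G^{1/4}\sqrt{dn})$ over $n$ rounds.

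To check this premise, the learner occasionally repeats a pull up to about $h$ times. This estimates the total squared error up to a constant factor and an additive $\widetilde O(1+\sqrt{n/h})$. Repetition is possible because arms never leave. It is cheap because $v_t$ rises by at most $2$ in total.

### 4.1 Analysis

**Theorem 3.** *Under (1), Algorithm 1 satisfies $R(d)=\widetilde O(B_d)$ for every $d\in\mathcal D$.*

The next theorem shows that the bound of Theorem 2 is the best possible.

**Theorem 4.**

*(a) For every $\beta\in[1/2,1)$ and $\alpha\in[0,1]$, some achievable $\phi$ has $\phi(0)=\beta$ and $\phi(\alpha)=\Theta_\beta(\alpha)$.*

*(b) One algorithm has $R(d)=\widetilde O(\min\{d^{3/2}\sqrt T,\ d^{4/5}T^{3/5},\ T\})$ for all $d$. Its rate function*
$$\Theta_{1/2}(\alpha)=\min\Big\{\frac{1+3\alpha}2,\ \frac{3+4\alpha}5,\ 1\Big\}$$
*is the unique Pareto optimal rate function with $\phi(0)=1/2$.*

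*(c) When $\alpha$ is known, the optimal exponent is $M(\alpha)$.*

**Comparison with balancing alone.** The first two terms in (1) correspond to balancing minimax optimal base learners. At $B_1=\sqrt T$ they give $\min\{d^{3/2}\sqrt T,\ d^{1/2}T^{3/4}\}$. This is optimal for $d\le T^{1/7}$. The audit improves it by a power of $T$ for $d=T^\alpha$ with $1/7<\alpha<1/2$.

## 5 DISCUSSION

For growing action sets we have determined the exact trade-off between the regret exponents in dimension one and in any other dimension. For $\beta=1/2$, one algorithm attains the whole curve.

For $\beta>1/2$, the algorithm in Theorem 4(a) depends on $\alpha$. We have not determined whether all points of $\Theta_\beta$ can be attained at once. Our lower bounds use arrivals that react to the history, and say nothing new about arrivals fixed in advance. Like Jin's algorithms, ours enumerates exponentially many experts, and we make no claim of practical efficiency.

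## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- O. Besbes, Y. Gur, A. Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit (2021). Dynamic balancing for model selection in bandits and RL. *ICML*.
- D. Foster, A. Krishnamurthy, H. Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- G. Ghalme, S. Dhamal, S. Jain, S. Gujar, Y. Narahari (2020). Ballooning multi-armed bandits. arXiv:2001.10055.
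- H. Hadiji (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- T. Marinov, J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett (2020). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
- J. Robins, A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*
- R. Vershynin (2018). *High-Dimensional Probability*.
- D. Zheng, X. Xu, Y. Yang (2026). Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.
- Y. Zhu, R. Nowak (2022). Pareto optimal model selection in linear bandits. *AISTATS*. arXiv:2102.06593.
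- J. Zimmert, T. Lattimore (2022). Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.

## A OMITTED PROOFS FOR SECTION 3

All noise in this appendix is standard Gaussian. Terms $o(1)$ are uniform over the parameters allowed in Theorem 1. Put
$$\rho^2=\frac1{8m},\qquad \sigma=\frac{48\Delta}{\rho\sqrt d},\qquad K_0=T^{10}.$$
Epoch lengths will satisfy $n\le d/(96\Delta)^2$. Consequently
$$\rho^2\sigma^2n\le\tfrac14,\qquad \sigma^2n\le2m,\qquad \sigma^2=O(m\Delta^2/d).\tag{2}$$

### A.1 Hiding One Arm

We begin with a form of the method of mixtures (Abbasi-Yadkori et al., 2011).

**Lemma 1.** *Let $S=\sum_tu_tg_t$ be a finite sum, where the vectors $u_t$ are predictable and the scalars $g_t$ are conditionally standard normal. If $\sum_t\|u_t\|^2\le s^2$ almost surely, then $\mathbb E\exp(\|S\|^2/(4s^2))\le\sqrt e$.*

*Proof.* Rescale to $s=1$ and put $V=\sum_tu_tu_t^\top$. For each fixed $\xi$ we have $\mathbb E\exp(\langle\xi,S\rangle-\xi^\top V\xi/2)=1$. Integrating over $\xi\sim N(0,I)$ gives
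$$\mathbb E\big[\det(I+V)^{-1/2}\exp(S^\top(I+V)^{-1}S/2)\big]=1.$$
Now use $\det(I+V)\le e$ and $I+V\preceq2I$. ∎

Let $W$ be a subspace of $\mathbb R^d$, and let $w\sim N(0,\Sigma)$ on $W$ with $0\prec\Sigma\preceq I$. Put $Z=\rho w+g$, where $g$ is an independent standard Gaussian on $W$. Let $\gamma$ be the law of $Z$. A *codebook* $Z_1,\dots,Z_{K_0}$ is generated in one of two ways.

- **Unplanted:** its entries are i.i.d. from $\gamma$, independently of $(w,g)$.
- **Planted:** $Z_{i_\star}=Z$ at a uniformly random index $i_\star$, and the other entries are independent draws from $\gamma$.

An experimenter sees the codebook and makes at most $n$ adaptive measurements $y_t=\langle x_t,w\rangle+\eta_t$, with $x_t\in W$ and $\|x_t\|\le\sigma$. The *record* is everything that the experimenter sees. Let $\Lambda$ be the density, with respect to $\gamma$, of the law of $Z$ given the record in the unplanted experiment.

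**Lemma 2.** *Assume (2).*

*(a) In the planted experiment, the posterior of $i_\star$ is $\pi(i)\propto\Lambda(Z_i)$.*

*(b) The two laws of the record are at total variation distance $O(T^{-2})$.*

*(c) If a set $J$ of at most $T$ indices is chosen from the record, possibly with independent randomness, then $\Pr(i_\star\in J)=O(T^{-2})$.*

*Proof.* Fix the codebook, which has the same law in both experiments. By Bayes' rule, $\Lambda(z)$ is the likelihood of the measurements given $Z=z$, divided by their unplanted likelihood. So the planted law of the record jointly with $\{i_\star=i\}$ has density $\Lambda(Z_i)/K_0$ relative to the unplanted law. This proves (a). Expectations below refer to the unplanted experiment.

Whiten $Z$ by $(I+\rho^2\Sigma)^{-1/2}$. Its posterior is then a Gaussian $N(\zeta,P)$, given by the Gaussian updating formulas
$$\zeta=\sum_tu_tg_t,\qquad P=I-\sum_tu_tu_t^\top .$$
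Here $g_t$ is the standardized innovation of $y_t$, and $u_t$ is the conditional covariance of the whitened $Z$ with $g_t$. The vector $g$ is independent of all measurements, and the posterior covariance of $w$ is at most $I$. Hence $\|u_t\|\le\rho\sigma$ and $\sum_t\|u_t\|^2\le1/4$. A Gaussian integral gives
$$\int\Lambda^2d\gamma=\det\big(I-(I-P)^2\big)^{-1/2}\exp\big(\zeta^\top(2I-P)^{-1}\zeta\big)\le\sqrt{16/15}\;e^{\|\zeta\|^2}.$$
By Lemma 1, $\mathbb E\int\Lambda^2d\gamma\le2$.

Let $\widehat\gamma$ be the empirical measure of the codebook. Let $\varepsilon$ be the supremum of $|\widehat\gamma-\gamma|$ over sets $\{q>0\}$, where $q$ is a polynomial of degree at most two. A class of VC dimension $\nu$ has expected uniform deviation at most $C\sqrt{\nu/K_0}$ (Vershynin, 2018, Section 8.3). Here $\nu=O(d^2)$, so $\mathbb E\varepsilon=O(T^{-4})$.

Put $H=T^2$ and $\Lambda'=\Lambda\mathbf 1\{\Lambda\le H\}$. Since $\log\Lambda$ is quadratic, integrating over level sets gives $|\int\Lambda'\,d(\widehat\gamma-\gamma)|\le2H\varepsilon$. Also $\mathbb E(1-\int\Lambda'd\gamma)\le2/H$. Therefore
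$$\delta:=\mathbb E\Big(1-\int\Lambda'd\widehat\gamma\Big)_+=O(T^{-2}).$$
The distance in (b) equals $\mathbb E(1-\int\Lambda\,d\widehat\gamma)_+\le\delta$. In the planted experiment, $\Pr(\Lambda(Z_{i_\star})>H)=1-\mathbb E\int\Lambda'd\widehat\gamma\le\delta$. Thus $\Pr(i_\star\in J)\le\delta+HT/K_0$, which proves (c). ∎

Define $z_i=Z_i/(4\sqrt d)$ if $\|Z_i\|\le2\sqrt d$, and $z_i=0$ otherwise. Then $\|z_i\|\le1/2$.

**Lemma 3.** *If $\operatorname{tr}\Sigma\ge d/2$, then in the planted experiment, with probability $1-O(m/d)$,*
$$3\Delta\le\sigma\langle z_{i_\star},w\rangle\le15\Delta,\qquad |\langle z_i,w\rangle|\le L\quad\text{for all }i\ne i_\star.$$

*Proof.* The variable $\langle Z,w\rangle$ has mean in $[\rho d/2,\rho d]$ and variance at most $2d$. By Chebyshev's inequality it lies in $[\rho d/4,5\rho d/4]$, except with probability $256m/d$. Except with probability $2e^{-cd}$, both $\|Z\|\le2\sqrt d$ and $\|w\|^2\le2d$. Given such a $w$, each $\langle Z_i,w\rangle/(4\sqrt d)$ with $i\ne i_\star$ is a centered Gaussian of variance at most $1/4$. A union bound finishes the proof. ∎

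Given the record and $i_\star=i$, the planted posterior of $w$ is $N(\nu_i,\Sigma^+)$, where
$$\Sigma^+=\Big(\Sigma^{-1}+\rho^2I+\sum_tx_tx_t^\top\Big)^{-1},\qquad \nu_i=\Sigma^+\Big(\rho Z_i+\sum_tx_ty_t\Big).\tag{3}$$
For $S\succeq0$ we have $(\Sigma^{-1}+S)^{-1}\succeq\Sigma-\Sigma S\Sigma$. Hence
$$\operatorname{tr}\Sigma^+\ge\operatorname{tr}\Sigma-\frac d{8m}-2m.\tag{4}$$

### A.2 Proof of Theorem 1(a)

We work in $\mathbb R\times\mathbb R\times\mathbb R^d$ with the parameters
$$\theta^0=(\tfrac12,0,0),\qquad\theta^w=(\tfrac12,\tfrac12,\sigma w),\qquad w\sim N(0,I_d).$$
Set
$$N=\Big\lfloor\frac1{8m\Delta}\Big\rfloor,\quad n_0=\Big\lfloor\frac d{(96\Delta)^2N}\Big\rfloor,\quad n=Nn_0,\quad r=\Big\lfloor\frac d{8m}\Big\rfloor,\quad B=\frac{mn\Delta}2.$$
Each floor is at least half its argument, so $B=\Theta(md/\Delta)$. Suppose for a contradiction that $R(1)\le B/8$ and $R(d+2)<T\Delta/16$.

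**The arms.** There are $m$ epochs of $N$ levels each. An epoch begins with a subspace $W$ and a covariance $\Sigma$ on it, initially $\mathbb R^d$ and $I$. It draws one codebook, in a way specified below.

Level $s\in\{0,\dots,N-1\}$ of epoch $j\in\{0,\dots,m-1\}$ has baseline $b=j/(4m)+s\Delta$. It adds a *safe* arm $(2b,0,0)$ and the $K_0$ *risky* arms
$$\big(2(b-\Delta),\ -2\sigma\langle z_i,\mu\rangle,\ z_i\big),$$
where the center $\mu$ is defined next. Such an arm has mean $b-\Delta$ under $\theta^0$, and mean $b-\Delta+\sigma\langle z_i,w-\mu\rangle$ under $\theta^w$.

A risky arm is *current* during its own epoch and *retired* afterwards. A pull of a current arm with reward $X$ defines the measurement
$$x=\sigma z_i,\qquad y=X-(b-\Delta)+\sigma\langle z_i,\mu\rangle,$$
using that arm's own baseline and center. Let $\mu_t$ be the posterior mean of an $N(0,\Sigma)$ vector given the first $t$ measurements of the epoch, computed as in the unplanted experiment. A level lasts for $n_0$ measurements, and level $s$ uses the center $\mu_{sn_0}$.

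At the end of an epoch, compute $\pi$ as in Lemma 2 and $\nu_i,\Sigma^+$ as in (3). Draw a *list* of $r$ indices, again as specified below. The next subspace consists of the vectors in $W$ orthogonal to $\nu_i$ for every listed $i$. The next covariance is the compression of $\Sigma^+$ to that subspace.

Compression reduces the trace by at most $r$. By (4), every epoch therefore starts with $\operatorname{tr}\Sigma\ge d-d/4-2m^2\ge d/2$.

From now on, the record consists of all codebooks, lists, actions and rewards so far. It determines everything defined above.

**Cost and aborting.** The *cost* of a pull is its regret under $\theta^0$. The newest safe arm costs nothing, and every other arm costs at least $\Delta$. A current arm issued $s$ levels ago costs $(s+1)\Delta$. A retired arm costs at least $1/(8m)$.

We abort just before a pull that would take the total cost above $B$. We also abort as soon as, within an epoch,
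$$\|\mu_t-\mu_{t'}\|^2>L^2\sigma^2(t-t')\quad\text{for some }0\le t'<t.\tag{5}$$
On aborting, the record ends and no more arms arrive. Since $B<mn\Delta$, the last epoch is never completed. Every center that is used satisfies
$$\|\mu\|\le L\sqrt{2m},\qquad\sigma\|\mu\|=O(mL\Delta/\sqrt d)\le\Delta.\tag{6}$$
So all arms lie in the unit ball. There are at most $T(K_0+1)\le K$ of them.

**Four laws.** We compare the following ways of generating the record.

- $Q$: The parameter is $\theta^0$. Codebooks are i.i.d. from $\gamma$, and lists are i.i.d. from $\pi$.
- $P$: The parameter is $\theta^w$. Each codebook is planted, using the projection $w_W$ of $w$ onto $W$. Each list contains $i_\star$ at a uniformly random position, and its other entries are i.i.d. from $\pi$.
- $P_1$: As $P$, except that retired arms pay their $\theta^0$-mean plus noise.
- $P_2$: As $Q$, except that each epoch draws a fresh $w'\sim N(0,\Sigma)$ on $W$, and current arms pay their $\theta^{w'}$-mean plus noise.

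The law $Q$ is a valid instance with $d_\star=1$. Given any $w$ with $\|w\|^2\le2d$, the law $P$ is a valid instance with $d_\star\le d+2$, because $\sigma^2d=o(1)$. The other two laws are used only in the analysis.

**Step 1: $P_1$ is close to $P_2$.** We claim that under $P_1$ the following holds at the start of each epoch, given the record. The planted positions in all earlier lists are independent and uniform, and $w_W\sim N(0,\Sigma)$ is independent of them.

Assume this for one epoch. That epoch depends on the earlier hidden variables only through $w_W$. It is therefore a planted experiment, independent of the earlier positions. By Lemma 2(a), $i_\star$ has law $\pi$ at its end. So the new list is i.i.d. from $\pi$ and independent of the new position.

Given also that list and position, $w_W\sim N(\nu_{i_\star},\Sigma^+)$. Its projection onto the next subspace is centered, with the prescribed covariance, whatever the position is. This proves the claim by induction. It also shows that the positions in completed lists remain uniform given the record at every later time.

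Under $P_2$, each epoch is the corresponding unplanted experiment, and lists have the same conditional law. By Lemma 2(b), the two laws of the record are at distance $O(m/T^2)=o(1)$.

**Step 2: $P_2$ is close to $Q$.** The conditional laws differ only at pulls of current arms. Consider such a pull after $t$ measurements of the epoch, on an arm issued $s$ levels ago with center $\mu_{t'}$. Then $t-t'\le(s+1)n_0$.

The reward minus its $\theta^0$-mean has law $N(0,1)$ under $Q$. Under $P_2$ it has law $N(\langle x,\mu_t-\mu_{t'}\rangle,1+v)$ for some $0\le v\le\sigma^2$. Since (5) has not occurred, the conditional divergence is at most
$$\tfrac12\langle x,\mu_t-\mu_{t'}\rangle^2+\tfrac14v^2\le L^2\sigma^4n_0(s+1).$$
The pull costs $(s+1)\Delta$, and the total cost is at most $B$. By the chain rule and (2),
$$\mathrm{KL}(P_2\|Q)\le\frac{L^2\sigma^4n_0B}\Delta=\frac{L^2m(\sigma^2n)^2}{2N}\le32L^2m^4\Delta=o(1).$$

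Under $P_2$, the increments of $\mu_t$ have the form in Lemma 1 with $\|u_t\|\le\sigma$. So (5) has probability at most $T^3\sqrt e\,e^{-L^2/4}=o(1)$ under $P_2$. By Pinsker's inequality it also has probability $o(1)$ under $Q$.

**Step 3: $P$ is close to $P_1$.** Let $\mathcal G$ be the event that

- $\|w\|^2\le2d$,
- the conclusion of Lemma 3 holds in every epoch, and
- each planted index occurs only once in its list.

By Lemmas 2(c) and 3, $P_1(\mathcal G)=1-O(m^2/d)=1-o(1)$.

At a pull of a retired arm, the means under $P$ and $P_1$ differ by $D=\sigma\langle z_i,w-\mu\rangle$. On $\mathcal G$, (6) gives $|D|\le16\Delta$ if $i$ was planted, and $|D|\le3\sigma L\sqrt m$ otherwise.

By Step 1, given the record before the pull, the probability that $i$ was planted and occurs only once in its list is at most $1/r$. There are at most $8mB=O(m^2d/\Delta)$ such pulls. Hence
$$\mathbb E_{P_1}\Big[\mathbf 1_{\mathcal G}\sum D^2\Big]=O\Big(\frac{m^2d}\Delta\Big(\frac{\Delta^2}r+m\sigma^2L^2\Big)\Big)=O(m^4L^2\Delta)=O(1/L).$$

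For the record together with all hidden variables,
$$\frac{dP}{dP_1}=\exp\Big(\sum D\eta-\tfrac12\sum D^2\Big).$$
Stop the martingale $\sum D\eta$ just before $\sum D^2$ exceeds $L^{-1/2}$. Under $P_1$ this happens with probability $o(1)$, and the stopped martingale has variance at most $L^{-1/2}$. So the likelihood ratio tends to $1$ in probability, and the total variation distance is $o(1)$.

**Conclusion.** Let $\mathcal E$ be the event that there is no abort and the total cost is at most $T\Delta/2$. We have $R(1)\le B/8$ and $R(1)\le R(d+2)<T\Delta/16$. Markov's inequality and Step 2 give $Q(\mathcal E)\ge3/4-o(1)$. Steps 1–3 then give $P(\mathcal E\cap\mathcal G)\ge1/2$.

On this event the algorithm plays the newest safe arm in at least $T/2$ rounds. In each of them, Lemma 3 and (6) show that the newest copy of the planted arm has mean at least $b-\Delta+3\Delta-\Delta=b+\Delta$. Averaging over $w$ gives $R(d+2)\ge T\Delta/4$, a contradiction. ∎

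**Remark.** Zhu and Nowak analyze their main algorithm for action sets closed under truncation, and it truncates only at powers of two. We can place our last $d+1$ coordinates between consecutive powers of two, at a constant-factor cost in dimension. Every such truncation is then the arm itself or a multiple of the first basis vector. Adding these uninformative arms leaves the proof unchanged.

### A.3 Proof of Theorem 1(b)

Put $\Delta=\sqrt{md/T}/96$ and use $m$ epochs of $n=\lfloor T/m\rfloor$ rounds. Then (2) holds, $m\Delta=o(1)$ and $\sigma^2d=o(1)$. The parameter is $\theta^w$ with $w\sim N(0,I_d)$. We reveal each planted index at the end of its epoch.

At the start of epoch $j\in\{0,\dots,m-1\}$, the posterior of $w$ is a Gaussian $N(\mu,\Sigma)$. Draw a codebook planted with $w-\mu$, and add the arms
$$(2b_j,\ -2\sigma\langle z_i,\mu\rangle,\ z_i),\qquad b_j=15j\Delta.$$
After subtracting known terms, a pull of any arm, old or new, is a measurement of $w-\mu$ with $\|x\|\le\sigma$. So each epoch is a planted experiment. By (3) and (4), the posterior remains Gaussian with trace at least $d/2$.

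The posterior means form a martingale with second moment at most $d$. Thus $\sigma\|\mu\|\le1/2$ in all epochs with probability $1-o(1)$. On this event all arms lie in the unit ball. If it fails, we stop adding arms.

By Lemmas 2(c) and 3, with probability $1-o(1)$ we also have $\|w\|^2\le2d$, and in every epoch $j$:

- the new planted arm has mean in $[b_j+3\Delta,\ b_j+15\Delta]$ and is not pulled during the epoch;
- every other new arm has mean at most $b_j+\sigma L\le b_j+\Delta$;
- consequently, every older arm has mean at most $b_j$.

The regret is then at least $2\Delta mn\ge T\Delta$. Hence $R(d+2)\ge T\Delta/2=\sqrt{mdT}/192$. ∎

### A.4 Proof of Theorem 2

Fixed sets are a special case, so $\beta\ge1/2$ by Zhu and Nowak (2022, Theorem 2). Monotonicity gives $\phi\ge\beta$, and $\Theta_\beta(0)=\beta$. Now let $\alpha>0$ and $d=\lfloor T^\alpha\rfloor-2$.

Take any $s>\max\{0,\ \beta-3\alpha/2,\ 4(\beta-\alpha)/5\}$. Put $\Delta=T^{-s}$ and $m=\lfloor T^{\min\{\alpha/2,s/4\}}/L^2\rfloor$. The exponent of $md/\Delta$ is $\min\{3\alpha/2+s,\ \alpha+5s/4\}$, which exceeds $\beta$. Theorem 1(a) gives $\phi(\alpha)\ge1-s$. Hence $\phi(\alpha)\ge F_\beta(\alpha)$.

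For $\alpha<1$, Theorem 1(b) with $m=\lfloor T^{\min\{\alpha/2,(1-\alpha)/3\}}/L^2\rfloor$ gives $\phi(\alpha)\ge M(\alpha)$. The case $\alpha=1$ follows by monotonicity. ∎

## B OMITTED PROOFS FOR SECTION 4

A learner in dimension $d$ uses only the first $d$ coordinates of each arm. Arms are indexed in order of arrival. Other rounds may be interleaved with the learner's own, and its regret counts only its own pulls.

The learner makes $\tau\le n\le T$ pulls. Here $\tau$ is an arbitrary stopping time: whether a pull takes place is decided before its arm is drawn. All bounds below are uniform in this stopping time.

### B.1 Learning from a Forecaster

The first lemma follows Zimmert and Lattimore (2022) and Jin (2026). We prove the version that we need.

**Lemma 4.** *Let $d_\star\le d$. Suppose that before each pull, every expert $e$ in a finite set $\Pi$ recommends an available arm $a_{e,t}$, and a bonus $b_t:\mathcal A_t\to[0,2]$ is announced. Some strategy guarantees*
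$$\mathbb E\max_{e\in\Pi}\sum_{t\le\tau}\big[(f+b_t)(a_{e,t})-(f+b_t)(a_t)\big]\le C\sqrt{dn\log(2|\Pi|)}.$$

*Proof.* Put $\lambda=\sqrt{\log(2|\Pi|)/(dn)}$. The claim is trivial if $\lambda d>1/2$.

Otherwise, let $q_t$ be the distribution of recommendations under weights proportional to $\exp(\lambda\sum_{s<t}g_s(a_{e,s}))$, with $g_s$ defined below. Draw $a_t$ from the mixture $p_t$ of $q_t$ and a G-optimal design on $\mathcal A_t$, giving the design weight $\lambda d$. Let $Q_t=\sum_ap_t(a)aa^\top$, with pseudoinverse $Q_t^+$, and define
$$s_t(a)=a^\top Q_t^+a,\qquad \widehat f_t(a)=a^\top Q_t^+a_tX_t,\qquad g_t=\widehat f_t+b_t+3\lambda s_t.$$

The Kiefer–Wolfowitz theorem gives $s_t(a)\le1/\lambda$. So $y=\lambda a^\top Q_t^+a_t$ satisfies $|y|\le1$ and $\mathbb E_ty^2=\lambda^2s_t(a)$. Using sub-Gaussianity and $e^x\le1+x+x^2$ for $x\le3/2$,
$$\mathbb E_te^{\pm\lambda\widehat f_t(a)}\le\mathbb E_t[1\pm yf(a_t)+3y^2]\le e^{\pm\lambda f(a)+3\lambda^2s_t(a)}.\tag{7}$$

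By the minus case, $\exp(\lambda\sum_t(f+b_t-g_t)(a_{e,t}))$ is a supermartingale for each $e$. Summing over $e$ and applying Jensen's inequality gives
$$\mathbb E\max_e\sum_{t\le\tau}(f+b_t-g_t)(a_{e,t})\le\lambda^{-1}\log|\Pi|.$$
The total weight telescopes, so
$$\lambda\max_e\sum_{t\le\tau}g_t(a_{e,t})\le\log|\Pi|+\sum_{t\le\tau}\log\sum_aq_t(a)e^{\lambda g_t(a)}.$$
By the plus case of (7), each term of the last sum has conditional mean at most $\log\sum_aq_t(a)e^{\lambda(f+b_t)(a)+6\lambda^2s_t(a)}$. These exponents are at most $9\lambda$ in absolute value, and $\sum_aq_t(a)s_t(a)\le2d$. So that mean is at most
$$\lambda\sum_aq_t(a)(f+b_t)(a)+C\lambda^2d.$$
Replacing $q_t$ by $p_t$ adds at most $4\lambda^2d$. The total bound is $2\lambda^{-1}\log|\Pi|+C\lambda dn$. ∎

Suppose that each pull $a_s$ comes with a forecast $\widehat y_s\in[-1,1]$. Put
$$r_s=f(a_s)-\widehat y_s,\qquad E_t=\sum_{s\le t}r_s^2.$$

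**Lemma 5.** *For every $G\ge1$ there is a learner whose expected regret, when $d_\star\le d$, is at most $\widetilde O(G^{1/4}\sqrt{dn})+6n\Pr(E_{\tau-1}>G)$.*

*Proof.* Let $V_t=I+\sum_{s<t}a_sa_s^\top$, and define
$$\omega_t(a)=G^{1/4}\|a\|_{V_t^{-1}},\qquad\Psi_t(u)=\|u\|^2+\sum_{s<t}(\langle a_s,u\rangle-\widehat y_s)^2.$$

An expert is a list of at most $2\sqrt G$ *repairs* at distinct rounds. Each repair specifies a round, an arm index and a sign. The expert keeps a closed convex set, initially $\mathbb R^d$, and lets $u_t$ minimize $\Psi_t$ on that set. It recommends an arm maximizing $\langle a,u_t\rangle+\omega_t(a)$.

After a round $t$ with repair $(t,a,\pm)$, the expert intersects its set with
$$\{u:\ \pm\langle a,u-u_t\rangle\ge\omega_t(a)\}.$$
It ignores a repair that names an unavailable arm or would empty its set. The number of experts has logarithm $O(L\sqrt G)$. Apply Lemma 4 with $b_t=\min\{2,2\omega_t\}$.

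Consider the process that makes a repair, with the correct sign, whenever some available arm has $|\langle a,\theta_\star-u_t\rangle|>\omega_t(a)$. Its set always contains $\theta_\star$. Every $u$ that survives a repair satisfies
$$\Psi_t(u)\ge\Psi_t(u_t)+\|u-u_t\|_{V_t}^2\ge\Psi_t(u_t)+\sqrt G.$$
Moreover, $\Psi_t$ is nondecreasing in $t$, and $\Psi_\tau(\theta_\star)\le1+E_{\tau-1}$. So if $E_{\tau-1}\le G$, the process makes at most $2\sqrt G$ repairs and coincides with some expert $e$.

In rounds without a repair, optimism gives $v_t\le(f+b_t)(a_{e,t})$. The regret therefore exceeds the maximum in Lemma 4 by at most
$$2\min\{2\sqrt G,n\}+\sum_{t\le\tau}b_t(a_t).$$
This is $\widetilde O(G^{1/4}\sqrt{dn})$, by the elliptical potential bound $\sum_t\|a_t\|^2_{V_t^{-1}}\le2d\log(1+n)$. If $E_{\tau-1}>G$, the excess is at most $6n$. ∎

For forecasts we use the Vovk–Azoury–Warmuth predictor on the first $k$ coordinates, clipped to $[-1,1]$. Before clipping, its squared loss exceeds that of any $u\in\mathbb R^k$ with $\|u\|\le1$ by at most $1+k\max_sX_s^2\log(1+n)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).

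If $d_\star\le k$, the excess over $\theta_\star$ equals $\sum(r_s^2+2r_s\eta_s)$, with unclipped residuals. With probability $1-1/T$, we have both $\max_sX_s^2\le CL$ and $-2\sum r_s\eta_s\le\frac12\sum r_s^2+CL$ at all times. The latter follows from Ville's inequality. Clipping only reduces $|r_s|$, so
$$d_\star\le k\quad\Longrightarrow\quad\Pr(E_\tau>CkL^2)\le1/T.\tag{8}$$

### B.2 The Audit

Fix a power of two $h\le T$. We call the pulls of the learner in Lemma 5 *core pulls*. Only core pulls update that learner and its $k$-dimensional forecaster.

After core pull $s$, run a *probe at scale $j$* with probability $1/j$, independently for each $j\in\{1,2,4,\dots,h\}$. The probe pulls $a_s$ another $2j\lceil8L\rceil$ times. Let $u,u'$ be the averages of $X-\widehat y_s$ over its two halves. Maintain
$$N=\#\{\text{probes with }|u|>2/\sqrt j\},\qquad U=\sum_{\text{probes at scale }h}h\,uu'.$$
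After the probes of each core pull, raise an alarm and stop if
$$N+|U|>\Gamma:=L^4\big(k+\sqrt{n/h}\big).$$

**Lemma 6.**

*(a) With probability $1-O(1/T)$, every completed check $t$ that raises no alarm has $E_t\le C\Gamma$.*

*(b) If $d_\star\le k$, an alarm has probability $O(L^{-2})$.*

*(c) The expected regret of the probes is at most $O(L^2)$ times that of the core pulls, plus $O(hL)$.*

*Proof.* For (a) and (b), complete an interrupted batch of probes with fictitious pulls. Write $u=r_s+e$ and $u'=r_s+e'$. Let $D$ be the sum of $hr_s^2$ over probes at scale $h$. The following facts hold at all checks simultaneously, with probability $1-O(1/T)$.

First, sub-Gaussian tails give $|e|,|e'|\le1/\sqrt j$ for all probes. Also, at most $2n/h+CL$ probes have scale $h$.

Second,
$$|U-D|\le D/2+CL\big(1+\sqrt{n/h}\big).\tag{9}$$
To see this, write $U-D=\sum hr_s(e+e')+\sum hee'$. The terms of the first sum are conditionally sub-Gaussian with variance proxy $2hr_s^2$. Ville's inequality bounds its absolute value by $D/2+CL$. The terms of the second sum are conditionally $1$-sub-Gaussian given $e$, as long as $\sqrt h|e|\le1$. The bound on their number completes (9).

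Third, we use the standard fact that a sum of adapted $[0,1]$-valued variables is at least half the sum of their conditional means, minus $CL$. Every probe with $r_s^2>9/j$ is counted in $N$, and every probe at scale $h$ adds at least $\min\{hr_s^2,9\}$ to $D$. Therefore
$$N+D\ge\frac12\sum_{s\le t}\Big(\sum_j\frac{\mathbf 1\{r_s^2>9/j\}}j+\min\{r_s^2,9/h\}\Big)-CL\ge\frac{E_t}{36}-CL.$$
For the last step, if $r_s^2>9/h$, then some scale $j\le h$ lies in $(9/r_s^2,\,18/r_s^2]$. Together with (9), this proves (a).

For (b), note that $N\le N^+$ on the same event, where $N^+$ counts probes with $r_s^2>1/j$. Core pull $s$ adds at most $3r_s^2$ to $N^++D$ in conditional expectation. Stop when $E_t$ first exceeds the bound in (8). The stopped value of $N^++D$ has mean $O(kL^2)$. By (8) and Markov's inequality, $N^++D\le\Gamma/4$ throughout, except with probability $O(L^{-2})$. Then (9) excludes an alarm.

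For (c), a probe pull has regret at most that of its core pull, plus the increase in $v_t$ during that batch of probes. Given the core pull, the batch has expected length $O(L^2)$. Its length is always $O(hL)$. The increases in $v_t$ over all batches sum to at most $2$. ∎

**Lemma 7.** *Assume (1). For $k\le d$ in $\mathcal D$ there is a learner with horizon $n=n_d$ such that:*

- *if $d_\star\le d$, its expected regret is $\widetilde O(B_k)$;*
- *if $d_\star\le k$, it raises an alarm with probability $O(L^{-2})$.*

*Proof.* Write $\Delta=\Delta_d$, so that $n=\widetilde O(B_k/\Delta)$. We distinguish which term attains the minimum in (1). In the first two cases the learner never raises an alarm.

*First term.* Use Lemma 5 with the $d$-dimensional forecaster and $G=CdL^2$. By (8), the regret is $\widetilde O(\sqrt{B_k\,d^{3/2}/\Delta})=\widetilde O(B_k)$. This recovers Jin's upper bound.

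*Second term.* Use Lemma 4 with no bonus. The experts are the sequences of arm indices with at most $\lceil2/\Delta\rceil$ switches. An expert whose index is unavailable recommends the first arm.

Consider the sequence that switches to a best arm whenever its own arm falls more than $\Delta$ behind. Each switch raises its mean by more than $\Delta$, so this sequence is one of the experts. The regret is at most $n\Delta+\widetilde O(\sqrt{dn/\Delta})=\widetilde O(B_k)$.

*Third term.* Use the audited learner, with $h$ the largest power of two not exceeding $B_k$, and with $G=C\Gamma$ from Lemma 6(a). Then $G=\widetilde O(\max\{k,\Delta^{-1/2}\})$.

A core pull occurs only if no earlier check raised an alarm. So $\Pr(E_{\tau-1}>G)=O(1/T)$, where $\tau$ is the number of core pulls. Lemmas 5 and 6(c) bound the regret by
$$\widetilde O\Big(\sqrt{B_k\,(d/\Delta)\max\{\sqrt k,\Delta^{-1/4}\}}+B_k\Big)=\widetilde O(B_k).$$
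Lemma 6(b) bounds the probability of an alarm. ∎

### B.3 Proof of Theorem 3

Consider one attempt with index $k$, conditionally on the history before it. For every $d\ge k$ we have $B_k/(\ell B_d)\le p_d\le B_k/B_d$. Condition (1) implies $B_kB_d\ge T$.

Let $S$ be the running sum of $v_t$ over the attempt, and let $\mathrm{Reg}_d$ be the running regret of learner $d$. Then
$$Y_d=S-\mathrm{Reg}_d/p_d+\xi_d,\tag{10}$$
where $\xi_d$ has increments $\mathbf 1\{d\text{ is called}\}(v_t+\eta_t)/p_d-v_t$.

The learner is drawn after $\mathcal A_t$ is revealed, so $\xi_d$ is a martingale. Its increments have second moment at most $2/p_d$. By Doob's inequality,
$$\mathbb E\max|\xi_d|\le2\sqrt{2T/p_d}\le3\sqrt\ell\,B_d.$$
With Lemma 7, this gives a polylogarithmic factor $A$, independent of the rule that ends the attempt, such that
$$\mathbb E\max|Y_d-S|\le AB_d\qquad\text{whenever }d\ge\max\{k,d_\star\}.\tag{11}$$
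This is the factor used in Algorithm 1.

**Attempts with $k\ge d_\star$.** By (11) and Markov's inequality, $\max|Y_d-S|\le8\ell AB_d$ for all $d\ge k$ with probability at least $7/8$. In that case no comparison ends the attempt.

Alarms have total probability $O(\ell/L^2)=o(1)$. Learner $d$ is called at most $B_k/\Delta_d$ times in expectation. By a Chernoff bound, the probability that some horizon is used up before round $T$ is $o(1)$. Thus the attempt ends early with probability at most $1/2$.

Let $d^\circ$ be the least element of $\mathcal D$ with $d^\circ\ge d_\star$. It follows that the algorithm passes index $d^\circ$ with probability at most $1/T$. This contributes at most $2$ to the expected regret.

**Attempts with $k\le d^\circ$.** Before the last round of the attempt, all comparisons pass. By (10), for every $d\ge k$,
$$\mathrm{Reg}_d\le p_d\big(|S-Y_{d^\circ}|+16\ell A(B_{d^\circ}+B_d)+|\xi_d|\big).$$
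We have $p_d\le1$ and $p_dB_d\le B_k\le B_{d^\circ}$. By (11), the maximum of the right-hand side has expectation $\widetilde O(B_{d^\circ})$. The last round adds at most $2$. Summing over at most $\ell$ learners and $\ell\lceil\log_2T\rceil$ attempts proves the theorem. ∎

### B.4 Proof of Theorem 4

**(a)** Put $d=\lfloor T^\alpha\rfloor$ and $s=1-\Theta_\beta(\alpha)$. If $s=0$ or $d=1$, take $\mathcal D=\{1\}$ and $B_1=T^\beta$. Otherwise take $\mathcal D=\{1,d\}$, $B_1=T^\beta$ and $B_d=T^{1-s}$. We check (1) for each pair.

- For $(1,1)$ it follows from $\beta\ge1/2$.
- For $(1,d)$ it follows from $\beta\ge\min\{3\alpha/2+s,\ \alpha+5s/4\}$, which holds because $F_\beta(\alpha)\le1-s<1$.
- For $(d,d)$ it follows from $1-s\ge\min\{3\alpha/2+s,\ \alpha+2s\}$, which is equivalent to $M(\alpha)\le1-s$.

Theorem 3 then gives the rate function that equals $\beta$ at $0$, equals $\Theta_\beta(\alpha)$ on $(0,\alpha]$, and equals $1$ afterwards.

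**(b)** Let $\mathcal D$ be the powers of two up to $\sqrt T$, and put $B_d=\min\{d^{3/2}\sqrt T,\ d^{4/5}T^{3/5}\}$. Then
$$\frac d{\Delta_d}\min\{\sqrt d,\ \Delta_d^{-1/4}\}\le\sqrt T.$$
So the right-hand side of (1) is at most $\sqrt{kT}\le B_k$, and Theorem 3 applies. Other dimensions up to $\sqrt T/2$ are rounded up to a power of two. For larger dimensions the claimed bound is trivial.

Since $F_{1/2}\ge M$, the rate achieved is $F_{1/2}=\Theta_{1/2}$. By Theorem 2, every achievable $\phi$ has $\phi(0)\ge1/2$, and $\phi\ge\Theta_{1/2}$ whenever $\phi(0)=1/2$. This proves Pareto optimality and uniqueness.

**(c)** Take $\mathcal D=\{d\}$ with $d=\lfloor T^\alpha\rfloor$, and $B_d=T^{M(\alpha)}$. Condition (1) holds as for the pair $(d,d)$ in part (a). The lower bound $M(\alpha)$ in Appendix A.4 holds for every algorithm, including one that knows $\alpha$. ∎
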